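# Orthogonal structure from the spectrum of a fourth-moment tensor, with an application to graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust algorithms for orthogonal tensor decomposition assume that their input, viewed as a $d^2$-by-$d^2$ matrix, is close in spectral norm to an orthogonally decomposable tensor. Such a matrix has $n$ eigenvalues near $1$ and all others near $0$. We ask whether the eigenvalues in turn force the decomposition.

We show that they do, up to Gaussian smearing of the components. If a degree-4 moment or pseudo-moment tensor has all eigenvalues within $\varepsilon$ of $\{0,1\}$, then it is $O(\sqrt\varepsilon)$-close in spectral norm to a sum of fourth moments of Gaussians supported on mutually orthogonal subspaces. One further singular value condition turns the Gaussians into points. The bound depends on neither the dimension nor the number of components, and its order is optimal. The subspaces lie in a larger ambient space, which is unavoidable.

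The proof needs only a constant relative gap in the spectrum. Applied to a graph whose normalized Laplacian eigenvalues satisfy $\nu_{k+1}\ge C\nu_k$, it gives $k$ disjoint sets of conductance $O(\nu_k/\sqrt{\nu_{k+1}})$, with no dependence on $k$.

## 1 Introduction

In robust orthogonal tensor decomposition, the input is a 4-tensor
$$\mathbf T=\sum_{i=1}^n a_i^{\otimes4}+\mathbf E,\qquad \|\mathbf E\|\le\varepsilon, \tag{1.1}$$
where $a_1,\dots,a_n\in\mathbb R^d$ are orthonormal and $\|\cdot\|$ is the spectral norm of the $d^2$-by-$d^2$ reshaping. Sum-of-squares algorithms recover the components when $\varepsilon$ is a small constant [BKS15, MSS16]. Schramm and Steurer [SS17] recover most of them with a fast spectral algorithm, and Hopkins, Schramm and Shi [HSS19] extend that approach to overcomplete tensors. In all of these results, the existence of the components is a hypothesis.

The first step of [SS17] uses one consequence of (1.1): the reshaping has $n$ eigenvalues near $1$, and the others are near $0$. Unlike (1.1), this is easy to observe in data. It is therefore natural to ask for a converse.

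> If a fourth-moment tensor has nearly the spectrum of an orthogonal tensor, must it nearly have an orthogonal decomposition?

We study the question for *pseudo-moment tensors*, meaning symmetric 4-tensors whose square reshaping is positive semidefinite. They include all population and empirical fourth moments, and all solutions of degree-4 sum-of-squares relaxations.

In the exact case, the structure follows from Perron–Frobenius theory for positive maps; see Cariello [Car16], and see [BDHR17] for polynomial equations defining orthogonal tensors. Compactness then gives an approximate version in each fixed dimension. The regime of [SS17] is different. There $\varepsilon$ is a constant while $d$ and $n$ grow, and a bound in spectral norm must account for every component. Results that round almost commuting matrices in the normalized Frobenius norm (e.g. [BK26]) control only an average error. The closest dimension-free result we know is Kitaev's theorem on almost idempotent quantum channels [Kit24]. Its hypothesis is in the completely bounded norm, which eigenvalues do not control uniformly in the dimension.

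Two new phenomena appear in high dimension.

**Gaussian components.** The fourth moment of $\mathcal N(0,I/\sqrt d)$ has one eigenvalue $1+2/d$, and its other eigenvalues are at most $2/d$. It is far from every $a^{\otimes4}$.

**Too many components.** The $d+1$ unit vectors of a regular simplex give a tensor $\sum_i a_i^{\otimes4}$ with $d+1$ eigenvalues $1\pm O(1/d)$. They cannot be made orthogonal inside $\mathbb R^d$.

We prove that these are the only obstructions.

**Graph partitioning.** A similar question underlies spectral clustering. Let $0=\nu_1\le\nu_2\le\cdots$ be the eigenvalues of the normalized Laplacian of a graph. Does a jump from $\nu_k$ to $\nu_{k+1}$ imply that there are $k$ good clusters? Davies [Dav82] proved a statement of this kind for Markov semigroups, with constants depending on $k$. The higher-order Cheeger inequalities [LOT14, LRTV12] also lose factors that grow with $k$. Lee, Oveis Gharan and Trevisan [LOT14] avoid that loss for most of the $k$ sets, assuming an eigenvalue ratio of order $\log^2k$. Kwok et al. [KLLOT13] find $k$ sets of conductance $\mathrm{poly}(k)\cdot\nu_k/\sqrt{\nu_{k+1}}$. Our method removes the factor $\mathrm{poly}(k)$ once the ratio exceeds an absolute constant.

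### 1.1 Results

Throughout, $C$ and $\varepsilon_0$ are positive absolute constants, and $0<\varepsilon\le\varepsilon_0$. We regard $\mathbb R^d$ as a subspace of $\mathbb R^D$ for $D\ge d$, padding matrices and tensors with zeros. *Orthogonal blocks* are positive semidefinite matrices $B_1,\dots,B_n\in\mathbb R^{D\times D}$, for some $D\ge d$, with unit Frobenius norm and mutually orthogonal ranges.

**Moment tensors.** Our main result is the following.

**Theorem 1.1** (Decomposition from the spectrum). *Let $M$ be the square reshaping of a pseudo-moment tensor on $\mathbb R^d$. Suppose that $n$ of its eigenvalues lie in $[1-\varepsilon,1]$ and the rest are at most $\varepsilon$. Then there are orthogonal blocks $B_1,\dots,B_n$ with*
$$\Big\|M-\sum_{i=1}^nB_i\otimes B_i\Big\|\le C\sqrt\varepsilon. \tag{1.2}$$
*Moreover, there are Gaussian vectors $x_i$, possibly non-centered or degenerate, with $\mathbb E\,x_ix_i^\top=B_i$ and $\|M-\sum_i\mathbb E\,x_i^{\otimes4}\|\le C\sqrt\varepsilon$.*

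Here $B\otimes B$ is reshaped as the operator $X\mapsto\langle B,X\rangle B$. Appendix A shows that the order $\sqrt\varepsilon$ in (1.2) is optimal, that one cannot insist on $D=d$, and that positive semidefiniteness is needed. The enlargement of the space resembles the one in the stability theorem of Gowers and Hatami [GH17].

A second spectral quantity detects whether the blocks have rank one.

**Corollary 1.2.** *Suppose in addition that the operator $(M\otimes I_d)(I_d\otimes M)$ on $(\mathbb R^d)^{\otimes3}$ has $n$ singular values that are at least $1-\varepsilon$. Then there are orthonormal $a_1,\dots,a_n\in\mathbb R^{\max(n,d)}$ with $\|M-\sum_ia_i^{\otimes4}\|\le C\sqrt\varepsilon$.*

This characterizes the promise (1.1) up to a square root. Given any $\mathbf T$, let $M$ be a pseudo-moment tensor nearest to it in spectral norm, which is a semidefinite program. If (1.1) holds, then $M/(1+2\varepsilon)$ is $O(\varepsilon)$-close to $\mathbf T$ and meets both spectral conditions with parameter $O(\varepsilon)$. Conversely, if these checks pass with $n\le d$, then (1.1) holds with error $O(\sqrt\varepsilon)$.

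To determine the top eigenspace, a relative gap is enough, however small the gap itself is.

**Theorem 1.3** (Relative gap). *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of a pseudo-moment tensor. Suppose that $\lambda_{n+1}<\lambda_1$ and*
$$\lambda_1-\lambda_n\le\varepsilon(\lambda_1-\lambda_{n+1}).$$
*Then the projector $P$ onto its top $n$ eigenvectors satisfies $\|P-\sum_iB_i\otimes B_i\|\le C\sqrt\varepsilon$ for some orthogonal blocks $B_1,\dots,B_n$.*

**Graph partitioning.** The conductance of a vertex set is the weight of the edges leaving it, divided by the sum of its degrees.

**Theorem 1.4** (Clusters from an eigenvalue ratio). *If a finite weighted graph with positive degrees has $\nu_{k+1}>0$ and $\nu_{k+1}\ge C\nu_k$, then it has $k$ disjoint nonempty vertex sets, each of conductance at most $C\nu_k/\sqrt{\nu_{k+1}}$.*

## 2 Preliminaries

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[x,y]=xy-yx$. Projectors are orthogonal projectors, and $q^\perp=I-q$. The symbol $\lesssim$ hides an absolute constant. We assume $d\ge2$ and $n\ge1$.

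A linear map $\Phi$ on $\mathbb R^{d\times d}$ is *admissible* if

1. $\Phi(X)=\sum_kV_kXV_k^\top$ for some matrices $V_k$;
2. $\Phi$ is self-adjoint, with eigenvalues in $[0,1]$;
3. $\Phi(X^\top)=\Phi(X)$ for all $X$.

Such a map preserves positive semidefiniteness, its values are symmetric matrices, and its powers are admissible. Its *energy* is
$$\mathcal E(X)=\langle X,X-\Phi X\rangle\in[0,\|X\|_F^2].$$

A pseudo-moment tensor with $\|M\|\le1$ defines an admissible map. Indeed, positivity gives $M_{abce}=\sum_k(V_k)_{ab}(V_k)_{ce}$. By symmetry $M_{abce}=M_{acbe}$, so $M(X)=\sum_kV_kXV_k^\top$. The other two properties are immediate.

We use *Naimark's dilation*: if $f_1,\dots,f_m\succeq0$ and $\sum_if_i\preceq I_d$, then there are mutually orthogonal projectors $p_i$ on some $\mathbb R^D$ whose top-left $d\times d$ corners are the $f_i$. To see this, put $f_0=I-\sum_if_i$, embed $\mathbb R^d$ by the isometry $v\mapsto(f_0^{1/2}v,\dots,f_m^{1/2}v)$, and project onto the summands.

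The next lemma reduces a bound in spectral norm to a bound for each block. It is a matrix version of the easy direction of the higher-order Cheeger inequality, and is proved in Appendix A.

**Lemma 2.1.** *Let $\Phi$ be admissible with exactly $n$ eigenvalues above $1/2$, and let $P$ project onto their eigenspace. If $B_1,\dots,B_n$ are orthogonal blocks with $\mathcal E(B_i)\le\delta$ for all $i$, then $\|P-\sum_iB_i\otimes B_i\|\le2\sqrt\delta$.*

## 3 Techniques

We treat $\Phi$ as a random walk in which subspaces play the role of vertex sets. By Lemma 2.1, the goal is to find $n$ mutually orthogonal clusters, each of which the walk rarely leaves.

**Why deflation is not enough.** Given fewer than $n$ clusters, we can round a top eigenvector orthogonal to them and obtain one more. Making room for it damages the old clusters. Repeating this $n$ times would give an error that depends on $n$.

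**Repairing the clusters.** We therefore follow each addition with a step that resets the error to $O(\varepsilon)$. For a graph, apply the walk to the indicator of each cluster and cut the result at a threshold near $1$. The smoothed indicators sum to at most $1$, so the new sets are disjoint. The spectral gap makes their boundaries smaller. The plan of alternating extension with error reduction comes from Kitaev [Kit24]. Smoothing and thresholding was used to improve sets by Kun [Kun16].

**Where symmetry enters.** For matrices, thresholded projectors need not be orthogonal. Here we use the identity $\Phi(X^\top)=\Phi(X)$. Roughly, a product of two bounded matrices of low energy has low energy, and a matrix of low energy is nearly symmetric. So the two matrices nearly commute, and we can bound the total overlap of each cluster with all the others.

**Unequal weights.** Volumes must be measured against a top eigenvector $\Sigma$ of $\Phi$, which may be badly conditioned. The usual way of orthogonalizing clusters can mix a light cluster with a heavy direction and greatly increase its volume. Lemma 4.7 gives an orthogonalization, defined by a Lyapunov equation, that nearly preserves every volume.

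## 4 Decomposing maps with a spectral gap

Except in Section 4.3, we fix an admissible $\Phi$ with the following properties. It has $n$ eigenvalues in $[1-\varepsilon,1]$, with eigenspace $W$. Its other eigenvalues are at most $\kappa$, an absolute constant in $(0,1/2]$ chosen in Lemma 4.4. Finally, $\Phi(\Sigma)=\Sigma$ for some $\Sigma\succ0$.

Let $\xi$ be the tuple of matrices $\xi_k=\Sigma^{1/2}V_k\Sigma^{1/2}$. Matrices multiply tuples termwise, and the squared Frobenius norm of a tuple is the sum over its terms. Define
$$\hat x=\Sigma^{1/2}x\Sigma^{1/2},\qquad \operatorname{vol}(x)=\operatorname{tr}(\Sigma^2x),\qquad\|x\|_\Sigma=\|x\Sigma\|_F,\qquad\mathcal D(x)=\tfrac12\|[x,\xi]\|_F^2 .$$
The embedding $x\mapsto\hat x$ is standard for noncommutative Dirichlet forms [Cip97]. Note that $\|x\|_\Sigma^2=\operatorname{vol}(x^\top x)$ and $\|zx\|_\Sigma\le\|z\|\,\|x\|_\Sigma$.

**Fact 4.1.**

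(a) *If $x$ is symmetric, then*
$$\|x\|_\Sigma^2=\|\hat x\|_F^2+\tfrac12\|[x,\Sigma]\|_F^2,\qquad \mathcal D(x)=\|x\|_\Sigma^2-\langle\hat x,\Phi\hat x\rangle=\mathcal E(\hat x)+\tfrac12\|[x,\Sigma]\|_F^2 .$$

(b) *If $x$ is antisymmetric, then $\mathcal D(x)=\|x\|_\Sigma^2$.*

(c) *Let $E_\alpha=e_\alpha e_\alpha^\top$ for an orthonormal basis $(e_\alpha)$. There are weights $w_{\alpha\beta}\ge0$, with row and column sums $\operatorname{vol}(E_\alpha)$, such that*
$$\mathcal D\Big(\sum_\alpha x_\alpha E_\alpha\Big)=\tfrac12\sum_{\alpha,\beta}w_{\alpha\beta}(x_\alpha-x_\beta)^2.$$

*Proof.* Since $\Phi$ is self-adjoint and fixes $\Sigma$, we have $\sum_k\xi_k\xi_k^\top=\sum_k\xi_k^\top\xi_k=\Sigma^2$. Also $\langle x\xi,\xi x\rangle=\langle\hat x,\Phi\hat x\rangle$, which vanishes for antisymmetric $x$. Expanding the squares gives (a) and (b). For (c), take $w_{\alpha\beta}=\sum_k(e_\alpha^\top\xi_ke_\beta)^2$. ∎

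For $0\preceq f\preceq I$, define the *boundary*
$$\partial f=\operatorname{vol}(f)-\langle\hat f,\Phi\hat f\rangle=\operatorname{vol}(f-f^2)+\mathcal D(f)=\big(\operatorname{vol}(f)-\|\hat f\|_F^2\big)+\mathcal E(\hat f). \tag{4.1}$$
In the last two expressions, both summands are nonnegative. A *$\delta$-family* is a list $f_1,\dots,f_m\succeq0$ with
$$\sum_if_i\preceq I,\qquad \operatorname{vol}(f_i)>0,\qquad\partial f_i\le\delta\operatorname{vol}(f_i)\quad\text{for all }i.$$

These definitions and Fact 4.1 remain valid on $\mathbb R^D$ after padding $\Sigma$ and the $V_k$. The quantities $\hat f$, $\operatorname{vol}(f)$ and $\partial f$ depend only on the top-left corner of $f$. So we may dilate a $\delta$-family to orthogonal projectors, and we may compress a $\delta$-family back to $\mathbb R^d$.

**Algorithm 4.2.** *Input:* $\Phi$, $\Sigma$, $n$ and $\varepsilon$.

1. Start with the family consisting of $I$ alone.
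2. While the family has fewer than $n$ members, enlarge it by Lemma 4.5, and then apply Lemma 4.4 $O(\log(1/\varepsilon))$ times.

*Output:* the final family.

**Theorem 4.3.** *Algorithm 4.2 produces a $C\varepsilon$-family of size $n$.*

The theorem follows from two lemmas, proved in Sections 4.1 and 4.2.

**Lemma 4.4** (Repair). *There are absolute constants $\kappa,\delta_0>0$ and $C_1\ge1$ with the following property. If $\delta\le\delta_0$ and $\varepsilon$ is below an absolute constant, then every $\delta$-family yields a $(\delta/2+C_1\varepsilon)$-family of the same size.*

**Lemma 4.5** (Growth). *There is an absolute constant $\delta_1>0$ such that, if $\delta,\varepsilon\le\delta_1$, then every $\delta$-family of size $m<n$ yields a $\delta_0$-family of size $m+1$.*

*Proof of Theorem 4.3.* Take $\varepsilon_0$ small enough for Lemma 4.4 and with $3C_1\varepsilon_0\le\min(\delta_0,\delta_1)$. We claim that each pass through step 2 starts and ends with a $3C_1\varepsilon$-family. Initially $\partial I=0$. Growth gives a $\delta_0$-family with one more member. After $j$ repairs its parameter is at most $2^{-j}\delta_0+2C_1\varepsilon$, which is at most $3C_1\varepsilon$ for some $j=O(\log(1/\varepsilon))$. ∎

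The two lemmas rely on two tools, whose proofs we defer to Section 4.4. Define $\varphi$ on $\mathbb R^{d\times d}$ by $\widehat{\varphi(x)}=\Phi(\hat x)$, and let $\psi=\varphi^3$. Both maps preserve $I$, volume and the semidefinite order, and their values are symmetric.

**Lemma 4.6** (Smoothing). *Let $x$ be symmetric, let $z$ be arbitrary, and let $0\preceq f\preceq I$. Then*

(a) $\mathcal D(\varphi x)\le3\mathcal E(\hat x)$;

(b) $\mathcal D(\psi x)\le3\varepsilon\|x\|_\Sigma^2+3\kappa^2\mathcal D(x)$ *and* $\mathcal D(\psi z)\le3(\varepsilon+\kappa^2)\|z\|_\Sigma^2$;

(c) $\|\psi(zx)-\psi(z)x\|_\Sigma^2\lesssim\|z\|^2\,\mathcal D(x)$;

(d) $\operatorname{vol}(\psi f-(\psi f)^2)\le6\,\partial f$.

**Lemma 4.7** (Making room). *Let $K\ge1$, and let $N\in\mathbb R^{D\times D}$ be symmetric with $-\frac12I\preceq N\preceq KI$. There is a matrix $R$ with*
$$R^\top(I+N)R\preceq I,\qquad R^\top R\preceq(I+N)^{-1},$$
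*and with the following property. If $q$ is a projector and $f=R^\top qR\preceq I$, then $\operatorname{vol}(q)-\operatorname{vol}(f)\lesssim\theta$ and $\partial f\lesssim\theta$, where*
$$\theta=|\operatorname{vol}(qNq)|+\|Nq\|_\Sigma^2+K^2\mathcal D(q).$$

In Sections 4.1, 4.2 and 4.4, hidden constants do not depend on the parameters $h,\kappa,K,\gamma$.

### 4.1 Repairing a family

*Proof of Lemma 4.4.* Let $f_1,\dots,f_m$ be a $\delta$-family on $\mathbb R^d$, and put $v_i=\operatorname{vol}(f_i)$. Let $h\le1/4$ be the reciprocal of an integer, to be chosen later. Assume $\delta\le h/12$, and set
$$\beta=h\delta+h^{-6}(\varepsilon+\kappa^2\delta).$$

*Thresholding.* Let $u_i=\psi(f_i)$. Then $u_i\succeq0$, $\sum_iu_i\preceq I$ and $\operatorname{vol}(u_i)=v_i$. Lemma 4.6 gives
$$\operatorname{vol}(u_i-u_i^2)\le6\delta v_i,\qquad\mathcal D(u_i)\le3(\varepsilon+\kappa^2\delta)v_i. \tag{4.2}$$
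On $(1-2h,1-h]$ we have $t-t^2\ge h/2$. So the spectral projector of $u_i$ for this interval has volume at most $12\delta v_i/h$. Split the interval into $h^{-2}$ equal parts. For one of them, say $(s_i,s_i+h^3]$, the spectral projector has volume at most $12h\delta v_i$.

Let $q_i$ be the spectral projector of $u_i$ for $(s_i,1]$. Let $r$ be the function that is $0$ below $s_i$, is $1$ above $s_i+h^3$, and is linear in between. Fact 4.1(c) gives $\mathcal D(r(u_i))\le h^{-6}\mathcal D(u_i)$. Hence
$$\mathcal D(q_i)\le2\mathcal D(r(u_i))+2\|q_i-r(u_i)\|_\Sigma^2\lesssim\beta v_i. \tag{4.3}$$
Comparing functions of $u_i$ on $[0,1]$ gives
$$q_i\preceq2u_i,\qquad q_i\preceq4u_i^2,\qquad u_i-q_i\preceq\frac{u_i-u_i^2}h,\qquad(u_i-q_i)^2\preceq\frac{u_i-u_i^2}h. \tag{4.4}$$
In particular $\operatorname{vol}(q_i)\ge v_i/2$, and $S=\sum_jq_j\preceq2I$.

*Bounding the overlaps.* Fix $i$ and write $q=q_i$. We claim that
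$$\operatorname{vol}\big(q(S-q)q\big)\lesssim\beta v_i. \tag{4.5}$$
Let $z=\sum_{j\ne i}\pm f_j$, with independent uniform signs. Then $\|z\|\le1$ and $\|\psi(z)\|\le1$. Put $F=\psi(z)q\Sigma$. By (4.4), the left side of (4.5) is at most
$$4\sum_{j\ne i}\|u_jq\|_\Sigma^2=4\,\mathbb E\|qF\|_F^2+4\,\mathbb E\|q^\perp F\|_F^2 .$$

For the first term, note that $\sum_{j\ne i}qu_jq\preceq q(I-u_i)q\preceq2hI$. Therefore
$$\mathbb E\|qF\|_F^2=\sum_{j\ne i}\operatorname{vol}\big((qu_jq)^2\big)\le2h\operatorname{vol}\big(q(I-u_i)q\big)\le4h\operatorname{vol}(u_i-u_i^2)\lesssim\beta v_i .$$

For the second term, we show that $F$ is nearly symmetric. The matrix $y=\psi(zq)$ is symmetric, so
$$\|F-F^\top\|_F\le2\|F-y\Sigma\|_F+\|[y,\Sigma]\|_F .$$
Lemma 4.6(c) and (4.3) give $\|F-y\Sigma\|_F^2\lesssim\beta v_i$. Lemma 4.6(b) gives
$$\|[y,\Sigma]\|_F^2\le2\mathcal D(y)\lesssim(\varepsilon+\kappa^2)\|zq\|_\Sigma^2.$$
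Since $\sum_{j\ne i}f_j^2\preceq I-f_i$,
$$\mathbb E\|zq\|_\Sigma^2\le\|(I-f_i)^{1/2}q\|_\Sigma^2\lesssim\operatorname{vol}(f_i-f_i^2)+\|f_i-u_i\|_\Sigma^2+\|u_i-q\|_\Sigma^2\lesssim\delta v_i/h .$$
The last step uses (4.1), Lemma 4.6(c) with $I$ in place of $z$, and (4.4). Altogether, $\mathbb E\|F-F^\top\|_F^2\lesssim\beta v_i$.

We also have $\|Fq^\perp\|_F^2\le\|q\Sigma q^\perp\|_F^2\le\mathcal D(q)$. Since $\|q^\perp F\|_F\le\|Fq^\perp\|_F+\|F-F^\top\|_F$, this proves (4.5).

*Removing the overlaps.* Let $N=S^2-S$. Then $-\frac14I\preceq N\preceq2I$ and $S\preceq I+N$. Write $S_i=S-q_i$, so that $0\preceq S_i\preceq2I$ and $(S-I)q_i=S_iq_i$. It follows that
$$Nq_i=SS_iq_i,\qquad q_iNq_i=q_i(S_i+S_i^2)q_i,\qquad S_i^2\preceq2S_i .$$
Apply Lemma 4.7 with $K=2$. By (4.3) and (4.5), the value of $\theta$ for $q_i$ is $O(\beta v_i)$. The matrices $R^\top q_iR$ sum to $R^\top SR\preceq I$. Thus they form a $C_2\beta$-family for an absolute constant $C_2$, provided $\beta$ is below an absolute constant.

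Choose $h$ with $C_2h\le1/4$, and then $\kappa$ with $C_2h^{-6}\kappa^2\le1/4$. Finally take $\delta_0\le h/12$ and $\varepsilon$ small enough for the condition on $\beta$. Then $C_2\beta\le\delta/2+C_2h^{-6}\varepsilon$. ∎

### 4.2 Growing a family

*Proof of Lemma 4.5.* Let $f_1,\dots,f_m$ be a $\delta$-family on $\mathbb R^d$, with volumes $v_i$. Define
$$\pi_i(x)=\operatorname{tr}(\Sigma f_i\Sigma x),\qquad\mathcal V(x)=\|x\|_\Sigma^2-\sum_i\pi_i(x)^2/v_i .$$
We have $\pi_i(I)=v_i$. For $x\succeq0$ we have $\pi_i(x)\ge0$ and $\sum_i\pi_i(x)\le\operatorname{vol}(x)$. The form $\mathcal V$ measures the part of $x$ that the family does not explain.

*Finding a new projector.* Since $m<n$, there is $x\ne0$ with $\hat x\in W$ such that $y=\varphi(x)$ satisfies $\pi_i(y)=0$ for all $i$. The matrix $x$ is symmetric, and $\|y\|_\Sigma\ge\|\hat y\|_F\ge(1-\varepsilon)\|\hat x\|_F$. Scale so that $\|y\|_\Sigma=1$. Then $\mathcal V(y)=1$, and Lemma 4.6(a) gives $\mathcal D(y)\le4\varepsilon$.

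Diagonalize $y=\sum_\alpha y_\alpha E_\alpha$. The symmetric weights $w'_{\alpha\beta}=\sum_i\pi_i(E_\alpha)\pi_i(E_\beta)/v_i$ are nonnegative, with row sums at most $\operatorname{vol}(E_\alpha)$. So there are $c_\alpha\ge0$ with
$$\mathcal V\Big(\sum_\alpha x_\alpha E_\alpha\Big)=\tfrac12\sum_{\alpha,\beta}w'_{\alpha\beta}(x_\alpha-x_\beta)^2+\sum_\alpha c_\alpha x_\alpha^2 .$$
For real $t\ne0$, let $q_t$ be the sum of the $E_\alpha$ with $y_\alpha|y_\alpha|/t>1$. The set of $t$ for which $q_t$ includes $E_\alpha$ has measure $y_\alpha^2$. The set for which it includes exactly one of $E_\alpha,E_\beta$ has measure $\big|y_\alpha|y_\alpha|-y_\beta|y_\beta|\big|$. This lies between $\frac12(y_\alpha-y_\beta)^2$ and $|y_\alpha-y_\beta|(|y_\alpha|+|y_\beta|)$. By Fact 4.1(c) and Cauchy–Schwarz,
$$\int\operatorname{vol}(q_t)\,dt=1,\qquad\int\mathcal V(q_t)\,dt\ge\tfrac12,\qquad\int\mathcal D(q_t)\,dt\le\sqrt{2\mathcal D(y)}\le3\sqrt\varepsilon .$$
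Hence some nonzero $q=q_t$ has $\mathcal V(q)\ge\frac14\operatorname{vol}(q)+\mathcal D(q)/(12\sqrt\varepsilon)$. Put $v=\operatorname{vol}(q)$. Since $\mathcal V(q)\le v$,
$$\mathcal V(q)\ge v/4,\qquad\mathcal D(q)\le9\sqrt\varepsilon\,v. \tag{4.6}$$

*Intersecting it with the family.* Dilate the $f_i$ to orthogonal projectors $p_i$ on $\mathbb R^D$, and pad $q$ with zeros. Then $\mathcal D(p_i)=\partial f_i\le\delta v_i$. For a parameter $\gamma>0$, let
$$J=\{i:\pi_i(q)\ge\gamma v_i\},\qquad p_0=I-\sum_{i\in J}p_i,\qquad J_0=J\cup\{0\},$$
and let $\pi_0(x)=\operatorname{tr}(\Sigma p_0\Sigma x)$. We have $\sum_{i\in J}v_i\le v/\gamma$. Because $\langle\hat p_i,\Phi\hat p_j\rangle\ge0$, we also have $\mathcal D(p_0)=\partial\big(\sum_{J}p_i\big)\le\sum_J\mathcal D(p_i)$. With $\zeta=\sqrt\varepsilon+\delta/\gamma$, this gives
$$\mathcal D(q)+\sum_{i\in J_0}\mathcal D(p_i)\lesssim\zeta v. \tag{4.7}$$

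For $i\in J_0$, put $g_i=p_iqp_i$ and $g_i'=p_i-g_i$. The product rule gives
$$\begin{aligned}[g_i,\xi]&=[p_i,\xi]qp_i+p_i[q,\xi]p_i+p_iq[p_i,\xi],\\ [[q,p_i],\xi]&=[[q,\xi],p_i]+[q,[p_i,\xi]].\end{aligned}$$
As the $p_i$ are mutually orthogonal, both $\sum_i\|p_iX\|_F^2$ and $\sum_i\|Xp_i\|_F^2$ are at most $\|X\|_F^2$ for any $X$. So by (4.7), the sums over $J_0$ of $\mathcal D(g_i)$, of $\mathcal D(g_i')$ and of $\mathcal D([q,p_i])$ are all $O(\zeta v)$.

Moreover, $g_i-g_i^2=g_i'-g_i'^2=p_iqp_i^\perp qp_i$. By Fact 4.1(b), this matrix has volume $\|p_i^\perp[q,p_i]\|_\Sigma^2\le\mathcal D([q,p_i])$. Therefore
$$\sum_{i\in J_0}(\partial g_i+\partial g_i')\lesssim\zeta v. \tag{4.8}$$

Next we bound the volumes from below. Since $v=\sum_{J_0}\pi_i(q)$, (4.6) implies
$$\frac v4\le\pi_0(q)+\sum_{i\in J}\frac{\pi_i(q)\,\pi_i(q^\perp)}{v_i}\le\pi_0(q)+\sum_{i\in J}\min\{\pi_i(q),\pi_i(q^\perp)\}.$$
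The numbers $\pi_i(q)^{1/2}=\|q\Sigma p_i\|_F$ and $\operatorname{vol}(p_iqp_i)^{1/2}=\|qp_i\Sigma\|_F$ differ by at most $\sqrt{2\mathcal D(p_i)}$. The same holds with $q^\perp$ in place of $q$. So if $\zeta$ is small enough, (4.7) gives
$$\operatorname{vol}(g_0)+\sum_{i\in J}\min\{\operatorname{vol}(g_i),\operatorname{vol}(g_i')\}\ge v/10 .$$
Comparing this with (4.8), one of the following cases holds.

*Case 1: for some $i\in J$, both $g_i$ and $g_i'$ have positive volume, and boundary at most $O(\zeta)$ times their volume.* Replace $p_i$ by $g_i$ and $g_i'$.

*Case 2: $\operatorname{vol}(g_0)>0$ and $\partial g_0\lesssim\zeta\operatorname{vol}(g_0)$.* Apply Lemma 4.7 with $N=Kg_0$, for a parameter $K\ge1$. Take the matrices
$$R^\top p_1R,\ \dots,\ R^\top p_mR,\ \ \tfrac K{K+1}\,g_0 .$$
Their sum is at most $(I+Kg_0)^{-1}+\frac K{K+1}g_0$. This is at most $I$, by convexity of $1/(1+Kt)$ on $[0,1]$. The last matrix has ratio of boundary to volume at most $1/K+O(\zeta)$.

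For $i\in J$ we have $g_0p_i=0$. For the other $i\in\{1,\dots,m\}$,
$$\|g_0p_i\|_\Sigma^2\le\operatorname{vol}(p_ig_0p_i)=\|qp_i\Sigma\|_F^2\le2\pi_i(q)+4\mathcal D(p_i)\le(2\gamma+4\delta)v_i .$$
So the value of $\theta$ for each $p_i$ is $O(K^2(\gamma+\delta)v_i)$.

In both cases we obtain a family of size $m+1$ with parameter
$$O\big(1/K+K^2(\gamma+\delta)+\sqrt\varepsilon+\delta/\gamma\big),$$
provided this quantity is small. Choosing $K$, then $\gamma$, and then $\delta_1$ makes it at most $\delta_0$. Finally, compress the family to $\mathbb R^d$. ∎

### 4.3 From families to tensors

*Proof of Theorem 1.3.* Scale so that $\lambda_1=1$, which makes $M$ admissible. Let $t=\lceil\log(2/\kappa)/(1-\lambda_{n+1})\rceil$. The top $n$ eigenvalues of $M^t$ are at least $1-t(1-\lambda_n)\ge1-O(\varepsilon)$, and the rest are at most $\kappa/2$. Define
$$\Phi(X)=\frac1\lambda\Big(M^t(X)+\frac\varepsilon d\operatorname{tr}(X)\,I\Big),$$
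where $\lambda\in[1,1+\varepsilon]$ is chosen so that $\|\Phi\|=1$. This map is admissible, and $\|\Phi-M^t\|\le2\varepsilon$.

Let $X=X_+-X_-$ be a top eigenvector of $\Phi$, split into its positive and negative parts. Since $\langle X_+,\Phi X_-\rangle\ge0$, the matrix $\Sigma=X_++X_-$ has at least as large a Rayleigh quotient. So $\Sigma=\Phi(\Sigma)$, and the trace term forces $\Sigma\succ0$.

Theorem 4.3 now gives an $O(\varepsilon)$-family of size $n$. Dilate it to orthogonal projectors $p_i$ of volumes $v_i$. The matrices $B_i=p_i\Sigma p_i/\|p_i\Sigma p_i\|_F$ are orthogonal blocks. Here $\|p_i\Sigma p_i\|_F^2=\|\hat p_i\|_F^2\ge v_i/2$ by (4.1).

In an eigenbasis of $\Sigma$, the inequality $|\sqrt\sigma-\sqrt{\sigma'}|\sqrt{\sigma'}\le|\sigma-\sigma'|$ shows that $\|\hat p_i-p_i\Sigma\|_F\le\|[p_i,\Sigma]\|_F$. Also $\|p_i\Sigma-p_i\Sigma p_i\|_F\le\|[p_i,\Sigma]\|_F$. Thus
$$\mathcal E(p_i\Sigma p_i)\le2\mathcal E(\hat p_i)+8\|[p_i,\Sigma]\|_F^2\lesssim\mathcal D(p_i)\lesssim\varepsilon v_i .$$
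Each $B_i$ therefore has energy $O(\varepsilon)$ for $\Phi$, and hence for $M^t$. Apply Lemma 2.1 to $M^t$. ∎

*Proof of Theorem 1.1.* Theorem 1.3 applies with parameter $2\varepsilon$, and $\|M-P\|\le\varepsilon$. This gives (1.2). Write $Q=\sum_iB_i\otimes B_i$ and $\eta=\|M-Q\|$.

Fix a block $B$, with eigenvalues $s_1\ge s_2\ge\cdots$ and orthonormal eigenvectors $e_1,e_2,\dots$. If $s_2>0$, then symmetry of the tensor gives
$$s_1s_2-\eta\le\langle e_1e_1^\top,M(e_2e_2^\top)\rangle=\langle e_1e_2^\top,M(e_1e_2^\top)\rangle\le\eta .$$
So $s_1s_2\le2\eta$ in all cases. Let $x\sim\mathcal N(\sqrt{s_1}\,e_1,\ B-s_1e_1e_1^\top)$. By the formula for Gaussian moments, $\mathbb E\,x^{\otimes4}$ maps a symmetric $X$ to
$$\langle B,X\rangle B+2BXB-2s_1^2\,(e_1^\top Xe_1)\,e_1e_1^\top .$$
In the basis $(e_\alpha)$, the last two terms together cancel on entry $(1,1)$ and multiply every other entry $(\alpha,\beta)$ by $2s_\alpha s_\beta\le4\eta$. For different blocks these maps act on orthogonal subspaces. Hence $\|Q-\sum_i\mathbb E\,x_i^{\otimes4}\|\le4\eta$. ∎

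*Proof of Corollary 1.2.* Keep $P$ and $Q$ as above. On $(\mathbb R^D)^{\otimes3}$, let subscripts indicate the modes on which they act.

The product $P_{12}P_{23}$ has $n$ singular values that are at least $1-3\varepsilon$. So $I-P_{12}$ has norm $O(\sqrt\varepsilon)$ on an $n$-dimensional subspace of the range of $P_{23}$. Apply $Q_{23}$ to this subspace. Since $\|P-Q\|\lesssim\sqrt\varepsilon$, the image has dimension $n$, and $I-Q_{12}$ has norm $O(\sqrt\varepsilon)$ on it. So $Q_{12}Q_{23}$ has $n$ singular values that are at least $1-O(\varepsilon)$.

We have $Q_{12}(w\otimes B_i)=B_i\otimes B_i^2w$ for every vector $w$. The nonzero singular values of $Q_{12}Q_{23}$ are therefore the nonzero eigenvalues of the matrices $B_i^2$. Each $B_i^2$ has trace $1$, so it has at most one eigenvalue above $1/2$. Consequently every $B_i$ has an eigenvalue $1-O(\varepsilon)$. The corresponding unit eigenvectors $b_i$ are orthonormal, and each $b_ib_i^\top$ is within $O(\sqrt\varepsilon)$ of the range of $P$.

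Let $b_i'$ be the projection of $b_i$ to $\mathbb R^d$, so that $\|b_i-b_i'\|^2\lesssim\varepsilon$. The Gram matrix $G$ of the $b_i'$ satisfies $G\preceq I$ and $G_{ii}\ge1-O(\varepsilon)$. Take a polar decomposition $[b_1'\cdots b_n']=AG^{1/2}$, where $A$ has orthonormal columns $a_i\in\mathbb R^{\max(n,d)}$. Since $G^{1/2}\succeq G$,
$$\|a_i-b_i'\|^2=1+G_{ii}-2(G^{1/2})_{ii}\le1-G_{ii}\lesssim\varepsilon .$$
So each $a_ia_i^\top$ is within $O(\sqrt\varepsilon)$ of the range of $P$, and has energy $O(\varepsilon)$ for $M$. Lemma 2.1 finishes the proof. ∎

### 4.4 Supporting lemmas

*Proof of Lemma 4.6.* We have $\varphi(z)=\sum_kU_kzU_k^\top$, where $U_k=\Sigma^{-1/2}V_k\Sigma^{1/2}$ and $\sum_kU_kU_k^\top=I$. It follows that $\|\varphi z\|\le\|z\|$ and $\varphi(z)^\top\varphi(z)\preceq\varphi(z^\top z)$. Taking volumes gives $\|\varphi z\|_\Sigma\le\|z\|_\Sigma$. We will also use $1-\lambda^j\le j(1-\lambda)$ for $\lambda\in[0,1]$.

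(a) Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_\alpha$. Define $y_{\alpha\beta}=\frac{2\sigma_\alpha}{\sigma_\alpha+\sigma_\beta}x_{\alpha\beta}$. Then $y+y^\top=2x$, so $\varphi(y)=\varphi(x)$. Comparing harmonic and geometric means,
$$\|\varphi x\|_\Sigma^2\le\|y\|_\Sigma^2=\sum_{\alpha,\beta}\Big(\frac{2\sigma_\alpha\sigma_\beta}{\sigma_\alpha+\sigma_\beta}\Big)^2x_{\alpha\beta}^2\le\|\hat x\|_F^2 .$$
Hence $\mathcal D(\varphi x)\le\|\hat x\|_F^2-\langle\hat x,\Phi^3\hat x\rangle\le3\mathcal E(\hat x)$.

(b) The spectral hypothesis gives $\mathcal E(\Phi X)\le\varepsilon\|X\|_F^2+\kappa^2\mathcal E(X)$ for every $X$. Take $X=\widehat{\varphi z}$, which satisfies $\|X\|_F\le\|\varphi z\|_\Sigma\le\|z\|_\Sigma$. By (a),
$$\mathcal D(\psi z)\le3\mathcal E(\Phi X)\le3\varepsilon\|z\|_\Sigma^2+3\kappa^2\mathcal E(X).$$
In general $\mathcal E(X)\le\|z\|_\Sigma^2$. When $z=x$ is symmetric, we also have $\mathcal E(X)\le\mathcal E(\hat x)\le\mathcal D(x)$.

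(c) Write $\varphi(zx)-\varphi(z)x=\sum_kU_kz\,[x,U_k^\top]$. The block row $(U_kz)_k$ has spectral norm at most $\|z\|$. So the squared $\Sigma$-norm of this sum is at most $\|z\|^2$ times
$$\sum_k\|[x,U_k^\top]\|_\Sigma^2=\big(\|x\|_\Sigma^2-\|\varphi x\|_\Sigma^2\big)+\|x-\varphi x\|_\Sigma^2 .$$
By Fact 4.1(a), the first summand is at most $\|x\|_\Sigma^2-\|\Phi\hat x\|_F^2\le2\mathcal D(x)$. The second equals
$$\|\hat x-\Phi\hat x\|_F^2+\tfrac12\|[x-\varphi x,\Sigma]\|_F^2\le\mathcal E(\hat x)+2\mathcal D(x)+2\mathcal D(\varphi x)\le9\mathcal D(x).$$
This proves (c) with $\varphi$ in place of $\psi$. To pass to $\psi$, apply it to $z$, $\varphi z$ and $\varphi^2z$ and telescope, using that $\varphi$ contracts both norms.

(d) The left side is at most $\operatorname{vol}(f)-\|\Phi^3\hat f\|_F^2\le\operatorname{vol}(f)-\|\hat f\|_F^2+6\mathcal E(\hat f)$. Now use (4.1). ∎

*Proof of Lemma 4.7.* Suppose first that $\Sigma\succ0$. Let
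$$Z=\int_0^\infty e^{-t\Sigma}(2I+N)e^{-t\Sigma}\,dt\succ0,\qquad H=\Sigma Z,\qquad R=H^{-1}.$$
Then $H+H^\top=2I+N$. Expanding $(H-I)^\top(H-I)\succeq0$ and $(H-I)(H-I)^\top\succeq0$ shows that $H^\top H$ and $HH^\top$ are both at least $I+N$. These are the two stated inequalities for $R$. Note also that $R\Sigma=Z^{-1}$ is symmetric.

Put $v=\operatorname{vol}(q)$ and $\theta'=|\operatorname{vol}(qNq)|+\|Nq\|_\Sigma^2+K^2\|[q,\Sigma]\|_F^2$. We claim that
$$\operatorname{vol}(f)\le v+O(\theta'),\qquad\langle\hat f,\hat q\rangle\ge v-O(\theta'). \tag{4.9}$$

For the first bound, we have $Z^{-2}=\Sigma R^\top R\Sigma\preceq\Sigma(I-N+2N^2)\Sigma$. Therefore
$$\operatorname{vol}(f)=\operatorname{tr}(qZ^{-2})\le v-\langle\Sigma q,N\Sigma q\rangle+2\|N\Sigma q\|_F^2 .$$
Substitute $\Sigma q=q\Sigma+[\Sigma,q]$. By Cauchy–Schwarz, the last two terms are $O(\theta')$ in absolute value.

For the second bound, let $F_t=\Sigma e^{-t\Sigma}$ and $L=\int_0^\infty F_tNF_t\,dt$, so that $\Sigma Z\Sigma=\Sigma+L$. Expanding $(Z^{-1}-\Sigma)Z(Z^{-1}-\Sigma)\succeq0$ gives $Z^{-1}\succeq\Sigma-L$. With $B=q\Sigma q\succeq0$,
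$$\langle\hat f,\hat q\rangle=\|qZ^{-1}q\|_F^2\ge2\langle B,Z^{-1}\rangle-\|B\|_F^2\ge\|B\|_F^2-2\langle B,L\rangle .$$
Here $\|B\|_F^2=v-\frac12\|[q,\Sigma]\|_F^2$, so it remains to bound $\langle B,L\rangle$ from above.

Write $F_tq\Sigma^{1/2}=X_t+Y_t$, where $X_t=qF_t\Sigma^{1/2}$ and $Y_t=[F_t,q]\Sigma^{1/2}$. Integrating in an eigenbasis of $\Sigma$,
$$\int_0^\infty X_tX_t^\top\,dt=\tfrac12q\Sigma^2q,\qquad\int_0^\infty\|Y_t\|_F^2\,dt=\sum_{\alpha,\beta}q_{\alpha\beta}^2\frac{\sigma_\beta(\sigma_\alpha-\sigma_\beta)^2}{2(\sigma_\alpha+\sigma_\beta)}=\tfrac14\|[q,\Sigma]\|_F^2 .$$
Hence
$$\langle B,L\rangle=\int_0^\infty\langle X_t+Y_t,N(X_t+Y_t)\rangle\,dt\le\int_0^\infty\Big(\langle X_t,NX_t\rangle+\|NX_t\|_F^2+(1+K)\|Y_t\|_F^2\Big)dt\lesssim\theta' .$$
This proves (4.9).

So far we have not used $\Phi$. If $\Sigma$ is singular, apply the argument to $\Sigma+\tau I$ and let $\tau\downarrow0$. The resulting matrices $R$ have norm at most $\sqrt2$. Any limit point satisfies the two matrix inequalities and (4.9), for all $q$.

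Finally, $\theta'\le2\theta$, $\|\hat f\|_F^2\le\operatorname{vol}(f)$ and $\|\hat q\|_F^2\le v$. So (4.9) gives $\|\hat f-\hat q\|_F^2\lesssim\theta$ and
$$\operatorname{vol}(f)\ge\|\hat f\|_F^2\ge2\langle\hat f,\hat q\rangle-v\ge v-O(\theta).$$
By (4.1),
$$\partial f\le\operatorname{vol}(f)-\|\hat f\|_F^2+2\mathcal E(\hat q)+2\|\hat f-\hat q\|_F^2\lesssim\theta.\qquad∎$$

## 5 Partitioning graphs

A graph defines an admissible map that reads only the diagonal of its input. We apply Theorem 4.3 to a power of this map and round the resulting family.

*Proof of Theorem 1.4.* If $\nu_k=0$, take $k$ connected components. Otherwise put $\varepsilon=\nu_k/\nu_{k+1}$. Let $\mathcal L$ be the normalized Laplacian. The matrix $A=I-\mathcal L/2$ is positive semidefinite with nonnegative entries. Let $t=\lceil2\log(1/\kappa)/\nu_{k+1}\rceil$, and define
$$\Phi(X)=\operatorname{Diag}(A^t\operatorname{diag}X),\qquad\Sigma=\operatorname{Diag}(\sqrt{\deg}).$$
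This map is admissible, with $V_{ab}=\sqrt{(A^t)_{ab}}\,e_ae_b^\top$, and it fixes $\Sigma$. It has $k$ eigenvalues that are at least $1-O(\varepsilon)$, and the rest are at most $\kappa$. Theorem 4.3 gives an $O(\varepsilon)$-family $f_1,\dots,f_k$, with volumes $v_i$.

Put $x_i=\operatorname{diag}\hat f_i$ and $u_i=\Sigma^{-1}A^tx_i$. The $u_i$ are nonnegative functions on the vertices, with $\sum_iu_i\le1$ and $\sum_a\deg(a)u_i(a)=v_i$. Since $\|x_i\|^2\le v_i$ and $\partial f_i=v_i-\langle x_i,A^tx_i\rangle$,
$$\sum_a\deg(a)\,u_i(a)(1-u_i(a))=v_i-\|A^tx_i\|^2\le2\,\partial f_i\lesssim\varepsilon v_i. \tag{5.1}$$
The part of $x_i$ orthogonal to the first $k$ eigenvectors of $\mathcal L$ has squared norm at most $2\,\partial f_i$. Also $\nu(1-\nu/2)^{2t}\le1/t\le\nu_{k+1}$ for $\nu\in[0,2]$. Writing $w_{ab}$ for the edge weights, we get
$$\sum_{\{a,b\}}w_{ab}(u_i(a)-u_i(b))^2=\langle A^tx_i,\mathcal LA^tx_i\rangle\le\nu_kv_i+2\nu_{k+1}\,\partial f_i\lesssim\nu_kv_i. \tag{5.2}$$

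For $s\in[1/2,3/4]$, let $S_i(s)=\{a:u_i(a)>s\}$. Sets with different indices $i$ are disjoint, whatever their thresholds. By (5.1), each has total degree at least $v_i-O(\varepsilon v_i)\ge v_i/2$.

Choose $s$ uniformly at random. An edge is cut by $S_i(s)$ with probability at most $4|u_i(a)-u_i(b)|$. By (5.1), the edges with an endpoint where $u_i\in[1/2,3/4]$ have total weight $O(\varepsilon v_i)$. By Cauchy–Schwarz and (5.2), they contribute $O(\sqrt{\varepsilon\nu_k}\,v_i)$ to the expected cut. Every other edge that can be cut has $|u_i(a)-u_i(b)|\ge1/4$, so these edges have total weight $O(\nu_kv_i)$.

For each $i$, some threshold therefore gives conductance $O(\sqrt{\varepsilon\nu_k}+\nu_k)=O(\nu_k/\sqrt{\nu_{k+1}})$. ∎

## A Tools and examples

*Proof of Lemma 2.1.* The matrix $G_{ij}=\langle B_i,B_j-\Phi B_j\rangle$ is positive semidefinite, and its off-diagonal entries are nonpositive. For $c\in\mathbb R^n$, let $|c|$ be its entrywise absolute value. Then
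$$c^\top Gc\le c^\top Gc+|c|^\top G|c|\le2\sum_iG_{ii}c_i^2\le2\delta\|c\|^2 .$$
So every $X$ in the span of the $B_i$ satisfies $\|X-PX\|_F^2\le2\mathcal E(X)\le4\delta\|X\|_F^2$. For projectors $P,Q$ of equal rank we have $\|P-Q\|=\|(I-P)Q\|$, and the lemma follows. ∎

**Fact A.1.** *The bound (1.2) cannot be improved to $o(\sqrt\varepsilon)$. If the blocks must lie in $\mathbb R^{d\times d}$, the distance can be as large as $1-\varepsilon$.*

*Proof.* Let $d<n<4d/3$. Take a unit-norm tight frame, that is, unit vectors $b_1,\dots,b_n\in\mathbb R^d$ with $\sum_ib_ib_i^\top=\frac ndI$. The regular simplex is one example. Let $M=\frac dn\sum_ib_i^{\otimes4}$ and $\varepsilon=2(1-d/n)$.

The matrix $(\langle b_i,b_j\rangle^2)_{i,j}$ has unit diagonal and row sums $n/d$. By Gershgorin's theorem, $M$ has rank $n$ and its nonzero eigenvalues lie in $[1-\varepsilon,1]$. So $M$ is at distance at least $1-\varepsilon$ from every projector whose rank is not $n$. At most $d$ orthogonal blocks fit in $\mathbb R^d$, which proves the second claim.

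Now let $B_1,\dots,B_n$ be orthogonal blocks in any dimension, and let $\Pi$ project onto $\mathbb R^d$. Since $\sum_iB_i^2\preceq I$, some $i$ has $\|\Pi B_i\Pi\|_F^2\le\operatorname{tr}(\Pi B_i^2)\le d/n$. The matrix $M(B_i)$ is supported on the top-left corner. Hence $\|M(B_i)-B_i\|_F\ge\sqrt{1-d/n}=\sqrt{\varepsilon/2}$. ∎

**Fact A.2.** *Theorem 1.1 fails for symmetric tensors if small negative eigenvalues are allowed.*

*Proof.* For even $d$, let $H=\operatorname{Diag}(I_{d/2},-I_{d/2})/\sqrt d$. The symmetric tensor of the quartic form $3(u^\top Hu)^2$ maps a symmetric $X$ to $\langle H,X\rangle H+2HXH$. It is therefore within $2/d$ of the rank-one projector $H\otimes H$. However, $|\langle H,B\rangle|\le1/\sqrt2$ for every positive semidefinite $B$ of unit Frobenius norm. So $H\otimes H$ is at distance at least $1/\sqrt2$ from $\sum_iB_i\otimes B_i$ for all orthogonal blocks. ∎
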